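# Resource sharing via $\tilde O((m+n)/\epsilon)$ Lagrangian subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of Lagrangian subproblems needed to coordinate $m$ convex blocks that consume nonnegative amounts of $n$ shared resources. Each block is accessible only through exact linear minimization at nonnegative prices. A randomized method minimizes the largest resource load to expected relative error $\epsilon$ with an expected $\tilde O((m+n)/\epsilon)$ block subproblems, independently of the widths of the blocks. The best general bounds known to us are $\tilde O((m+n)/\epsilon^2)$ and $\tilde O(mn)$. For separable polynomial costs of fixed degree with nonnegative coefficients, the count drops to $\tilde O((m+n)/\sqrt\epsilon)$, given a crude estimate of the optimal value. Both results cover multicommodity flows with shortest path subproblems. They rest on the fact that, after a random perturbation, one quadratic subproblem for every block costs only $\tilde O(m+n)$ linear subproblems in total, on average. Only subproblems are counted, not the arithmetic of the coordinator.

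**Key words.** Lagrangian relaxation, price-directive decomposition, resource sharing, oracle complexity, multicommodity flows.

## 1 Introduction

We study the block-angular resource sharing problem

$$\Phi_*:=\min\Big\{\Phi(z(v)) : v_i\in Z_i,\ i=1{:}m\Big\},\qquad z(v):=\sum_{i=1}^m v_i. \tag{1.1}$$

Each *block* $Z_i\subset\mathbb R^n_+$ is nonempty, compact and convex. A coordinator learns about the blocks only through *calls*. In one call it chooses a block $i$ and prices $x\in\mathbb R^n_+$, and receives a solution of the Lagrangian subproblem

$$\min\{\langle x,v_i\rangle : v_i\in Z_i\}. \tag{1.2}$$

The objective is known, and is one of

$$\Phi(z)=\max_j z_j, \tag{1.3a}$$

$$\Phi(z)=\sum_j\phi_j(z_j). \tag{1.3b}$$

In (1.3b), each $\phi_j$ is a nonempty finite sum of terms $\alpha s^\gamma$ with $\alpha>0$ and $\gamma\in\{1\}\cup[2,p]$, for a fixed $p\ge2$. Case (1.3a) is *min-max resource sharing*, which includes fractional packing and concurrent flow. Case (1.3b) includes traffic assignment with polynomial delays.

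Kiwiel, Larsson and Lindberg [KLL02] recover primal solutions of convex programs by averaging Lagrangian solutions, and solve large traffic problems to a prescribed relative accuracy $\epsilon$ in this way. Their analysis treats a group of subgradient steps as a single proximal step. This raises a quantitative question: how many calls does a proximal step really cost?

We show that, on average, one proximal step for all blocks costs $\tilde O(m+n)$ calls. Consequently (1.3a) can be solved with $\tilde O((m+n)/\epsilon)$ calls (Thm 5.3), and (1.3b) with $\tilde O((m+n)/\sqrt\epsilon)$ calls (Thm 6.3). Errors and call counts are in expectation. The solution for each block is a convex combination of that block's answers.

For (1.3a), the exponential potential methods of [GrK94, PST95, GaK07] led to the width-independent bound $\tilde O((m+n)/\epsilon^2)$ of [MRV11]; see also [Bla22]. Cutting plane methods [LSW15, DJL22] give $\tilde O(mn)$. When $m=n$ and $\epsilon=n^{-1/2}$, both bounds are $\tilde O(n^2)$ and ours is $\tilde O(n^{3/2})$. The dependence $1/\epsilon$ is attained in [BiI06, She17, CGS25], but with nonlinear subproblems or explicit data. For (1.3b), conditional gradient methods need $O(1/\epsilon)$ rounds of calls, with a constant that depends on the blocks [Jag13]. The lower bounds of [KlY15, Jag13] count the answers that must appear in a solution. They therefore cannot exceed $m+n$, and do not conflict with our results.

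The proof has two new ingredients.

- A quadratic problem over one block needs a number of calls governed by a smoothed dimension of its optimal face and by the block's load, rather than by $n$ (§2). The algorithm is a center of gravity method, in the spirit of [BeV04], for a Gaussian-exponential measure.
- After independent perturbations of the blocks, these dimensions have a small sum for *all* common prices at once (§§3–4). Intuitively, $n$ prices can create only about $n$ ties.

The divergence of a projection is used as a dimension in [MeW00]. Exponential perturbations appear in [KaV05], and random objectives yield few fractional blocks in [UdB16]. Our outer iterations adapt known schemes, which are credited where they are used.

Section 2 treats a single block, and §3 bounds its dimension. Section 4 coordinates the blocks. The main theorems are proved in §§5–6 and applied to networks in §7.

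We write $|\cdot|_1$ for the $\ell_1$ norm and $\mathbf 1$ for the vector of ones. Vector inequalities and maxima are componentwise. The constants in $O(\cdot)$ are absolute, those in $O_p(\cdot)$ depend only on $p$, and $\tilde O$ hides a fixed power of $\ln(2mn/\epsilon)$.

## 2 The block algorithm

Fix one block $Z$ and a known point $v^0\in Z$ with $v^0\le\mathbf 1$. We wish to minimize

$$q(v):=\langle b,v\rangle+\tfrac12|v|_U^2\quad\text{over}\quad C:=(Z+\mathbb R^n_+)\cap[0,2]^n,$$

where $U:=\operatorname{diag}(u)$ and $|v|_U^2:=\langle v,Uv\rangle$. Assume $|b_j|\le N$ and $0<u_j\le N$, where $N\ge\max\{n,2^7\}$ is a power of two. Then $|q|\le4N^2$ on $C$. Let $v^*$ be the minimizer, let $q_*:=q(v^*)$, and put

$$L:=8\ln N,\qquad \lambda:=N^{-7},\qquad \Theta:=\{N^2,N^2/2,N^2/4,\ldots,N^{-4}\}.$$

### 2.1 Localization measures

For a *temperature* $\theta>0$, let

$$b_\theta:=b+12L\theta\mathbf 1,\qquad q_\theta(v):=\langle b_\theta,v\rangle+\tfrac12|v|_U^2 .$$

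Let $W$ be Gaussian with mean $0$ and covariance $\theta U$. Let $M$ be independent of $W$, with independent exponential components of mean $\theta/2$. The density $\nu_\theta$ of $b_\theta+W+M$ is log-concave. Hence so is the density $\theta^{-1}e^{r/\theta}\nu_\theta(x)$, which defines a measure $\mu_\theta$ on pairs $(x,r)\in\mathbb R^n\times\mathbb R$.

For the halfspace $S_v:=\{(x,r):r\le\langle x,v\rangle\}$, the moment generating functions of $W$ and $M$ give

$$\theta\ln\mu_\theta(S_v)=q_\theta(v)-\theta\sum_j\ln(1-v_j/2)\qquad\forall v\in[0,2)^n. \tag{2.1}$$

For a finite set $V\subset Z$ containing $v^0$, define

$$s_V(x):=\min_{v\in V}\langle x,v\rangle,\qquad C_V:=(\operatorname{co}V+\mathbb R^n_+)\cap[0,2]^n,$$

$$K_V:=\{(x,r):x\ge0,\ r\le s_V(x)\},\qquad \Psi_\theta(V):=\theta\ln\mu_\theta(K_V).$$

The convex set $K_V\subset S_{v^0}$ has positive finite measure. Call $(\bar x,\bar r)$ a *center* of $K_V$ if every closed halfspace containing it carries at least a quarter of this measure. Every center has $\bar x\ge0$. Centers exist by the following form of Grünbaum's theorem.

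**Fact 2.1** ([LoV07, Lem. 5.12]). *Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.*

**Algorithm 2.2.**

**Step 0** (*Initiation*). Set $V:=\{v^0\}$ and $\theta:=N^2$.

**Step 1** (*Call*). Find a center $(\bar x,\bar r)$ of $K_V$ for $\mu_\theta$. Call the block at $\bar x$ to get $\bar v$.

**Step 2** (*Cut*). If $\langle\bar x,\bar v\rangle<\bar r$, add $\bar v$ to $V$ and go to Step 1.

**Step 3** (*Cooling*). If $\theta>N^{-4}$, halve $\theta$ and go to Step 1. Otherwise return the minimizer $\hat v$ of $q$ over $C_V$.

The iterations with a common temperature form a *group*.

### 2.2 Efficiency estimates

For $c\in\mathbb R^n$, let $v(c)$ minimize $\langle c,\cdot\rangle+\frac12|\cdot|_U^2$ over $C$. Then $U^{1/2}v(c)$ is the projection of $-U^{-1/2}c$ on $U^{1/2}C$. A projection is nonexpansive and is the gradient of a convex function. Hence $-v(\cdot)$ is monotone, and for almost every $c$ the matrix

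$$J(c):=-U^{1/2}\nabla v(c)\,U^{1/2}$$

is symmetric with eigenvalues in $[0,1]$. If $C$ is a polytope, its trace is almost everywhere the dimension of the smallest face containing $v(c)$. Define the *smoothed dimension*

$$d_\theta:=\mathbb E\operatorname{tr}J(b_\theta+2W)\in[0,n].$$

Gaussian integration by parts gives

$$\mathbb E\langle W,v(b_\theta+2W)\rangle=-2\theta d_\theta. \tag{2.2}$$

**Lemma 2.3.** *Let $\theta\in\Theta$.*

(i) *If $v\in C$ and $v':=(1-\lambda)v+\lambda v^0$, then $\theta\ln\mu_\theta(S_{v'})\le q_{2\theta}(v)+\theta$. In particular, $\Psi_\theta(V)\le\min_{C_V}q_{2\theta}+\theta$.*

(ii) $\Psi_\theta(V)\ge\frac12q_*+\frac12\min_{C_V}q_\theta-\theta(Ld_\theta+1)$.

**Proof.** (i) We have $v'_j\le2-\lambda$, so by convexity

$$-\ln(1-v'_j/2)\le v'_j\ln(2/\lambda)/(2-\lambda)\le Lv'_j .$$

Thus (2.1) at $v'$ is at most

$$q(v')+13L\theta|v'|_1\le q(v)+13L\theta|v|_1+\lambda(8N^2+13L\theta n)\le q_{2\theta}(v)+\theta .$$

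If $v\in C_V$, then $v'\in C_V$, and hence $K_V\subset S_{v'}$.

(ii) We first integrate out $M$. Let $s(y):=\min_{v\in C_V}\langle y,v\rangle$. By linear programming duality, for each $y$ there is $\pi\ge0$ with $y+\pi\ge0$ and $s(y)=s_V(y+\pi)-2|\pi|_1$. The event $M\ge\pi$ has probability $e^{-2|\pi|_1/\theta}$. On this event $y+M\ge0$ and $s_V(y+M)\ge s_V(y+\pi)$, because $V\subset\mathbb R^n_+$. Conditioning on $y=b_\theta+W$, we get

$$\mu_\theta(K_V)\ge\mathbb E\,e^{s(b_\theta+W)/\theta}. \tag{2.3}$$

Next we change variables. Let $v^\circ$ minimize $q_\theta$ over $C_V$, and put

$$\tilde v:=v(b_\theta+2W),\qquad h:=\tfrac12[(1-\lambda)\tilde v+v^\circ].$$

In the coordinates $U^{-1/2}W$, the map $W\mapsto W+Uh$ is the identity plus a $(1-\lambda)$-Lipschitz map. So it is a bi-Lipschitz bijection, with Jacobian determinant $\det(I-(1-\lambda)J)$, where $J=J(b_\theta+2W)$. Since $\ln(1-(1-\lambda)\sigma)\ge\sigma\ln\lambda$ for $\sigma\in[0,1]$, the logarithm of this determinant is at least $(\ln\lambda)\operatorname{tr}J$. Substituting in (2.3) and using Jensen's inequality yields

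$$\Psi_\theta(V)\ge\mathbb E\big[s(b_\theta+W+Uh)-\langle W,h\rangle-\tfrac12|h|_U^2\big]+\theta d_\theta\ln\lambda. \tag{2.4}$$

Let $\tilde y:=b_\theta+2W+U\tilde v$ and $y^\circ:=b_\theta+Uv^\circ$. The optimality conditions for $\tilde v$ and $v^\circ$, together with $C_V\subset C$, give $s(\tilde y)\ge\langle\tilde y,\tilde v\rangle$ and $s(y^\circ)=\langle y^\circ,v^\circ\rangle$. Moreover,

$$b_\theta+W+Uh=\tfrac12(\tilde y+y^\circ)-\tfrac\lambda2U\tilde v,$$

and $\langle U\tilde v,v\rangle\le4N^2$ for $v\in C$. Therefore

$$s(b_\theta+W+Uh)\ge\tfrac12\langle\tilde y,\tilde v\rangle+\tfrac12\langle y^\circ,v^\circ\rangle-2\lambda N^2 .$$

Insert this and $|h|_U^2\le\frac12|\tilde v|_U^2+\frac12|v^\circ|_U^2$ in (2.4). As $\mathbb EW=0$,

$$\Psi_\theta(V)\ge\tfrac12\mathbb Eq_\theta(\tilde v)+\tfrac12q_\theta(v^\circ)+\tfrac{1+\lambda}2\mathbb E\langle W,\tilde v\rangle+\theta d_\theta\ln\lambda-2\lambda N^2 .$$

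The assertion follows from $q_\theta(\tilde v)\ge q_*$, (2.2), $2-\ln\lambda\le L$ and $2\lambda N^2\le\theta$. □

Part (ii) does two jobs. It limits the number of cuts, and it shows that the collected answers span a good primal solution when a group ends.

**Proposition 2.4.** *Algorithm 2.2 returns $\hat v\in C$ with $q(\hat v)\le q_*+1/N$. Its number of calls is*

$$O\Big(L\sum_{\theta\in\Theta}\big(1+d_\theta+|v^*|_1+|v^0|_1\big)\Big).$$

**Proof.** A cut removes, up to a null set, a closed halfspace containing the center. So it lowers $\Psi_\theta(V)$ by at least $\theta\ln\frac43$. By Lem. 2.3(ii), we always have

$$\Psi_\theta(V)\ge q_*-\theta(Ld_\theta+1). \tag{2.5}$$

Hence every group ends. At that moment $\langle\bar x,v\rangle\ge\bar r$ for all $v\in C$, since $\bar v$ solves (1.2) and $\bar x\ge0$. Thus $S_v$ contains the center, and $\mu_\theta(K_V)\le4\mu_\theta(S_v)$ for all $v\in C$. Lemma 2.3(i) with $v=v^*$ gives $\Psi_\theta(V)\le q_*+24L\theta|v^*|_1+3\theta$. Then Lem. 2.3(ii) yields

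$$\min_{C_V}q_\theta-q_*\le\theta\big(48L|v^*|_1+2Ld_\theta+8\big). \tag{2.6}$$

For $\theta=N^{-4}$ the right side is at most $106LN^{-3}\le1/N$. This proves the first assertion, because $q\le q_\theta$ on $C$.

By Lem. 2.3(i) and (2.6) for the temperature $2\theta$, each group after the first starts with

$$\Psi_\theta(V)\le q_*+\theta\,O\big(L(1+|v^*|_1+d_{2\theta})\big).$$

The first group starts with $\Psi_\theta(V)\le q_{2\theta}(v^0)+\theta\le q_*+\theta(9+24L|v^0|_1)$. Compare these values with (2.5) and sum over the groups. □

## 3 Dimension estimates

For a particular $b$, the dimension $d_\theta$ may be close to $n$. We now show that it is unlikely to exceed a multiple of the load $|v^*|_1$ if $b$ is perturbed. Note that $d_\theta$ and $v^*=v(b)$ are defined for every $b\in\mathbb R^n$.

**Lemma 3.1.** *Fix $u$, $\theta$, $\bar b$ and numbers $g_j\ge u_j/L$. Let $b_j:=\bar b_j-g_je_j$, where the $e_j$ are independent exponential variables of mean one. Then*

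$$\mathbb E\exp\big(\tfrac13d_\theta-L|v^*|_1\big)\le1 .$$

**Proof.** Let $\bar v(c):=\mathbb E_Wv(c+2W)\ge0$, $\bar J(c):=\mathbb E_WJ(c+2W)$ and $T(c):=c-U\bar v(c)$. The map $T$ is smooth. It is injective, since $U^{-1}T$ is strongly monotone. Because $1+\sigma\ge2^\sigma$ on $[0,1]$,

$$\det\nabla T=\det(I+\bar J)\ge2^{\operatorname{tr}\bar J}.$$

Let $f$ be the density of the random vector $b_\theta$. On its support,

$$f(T(c))=f(c)\exp\Big(-\sum_ju_j\bar v_j(c)/g_j\Big)\ge f(c)\,e^{-L|\bar v(c)|_1}.$$

Consequently

$$\mathbb E\exp\big(d_\theta\ln2-L|\bar v(b_\theta)|_1\big)\le\int f(T(c))\det\nabla T(c)\,dc\le1. \tag{3.1}$$

For fixed $b$, monotonicity gives $\langle12L\theta\mathbf 1+2W,\ v(b_\theta+2W)-v^*\rangle\le0$. Averaging over $W$ and using (2.2), we get $L|\bar v(b_\theta)|_1\le L|v^*|_1+\frac13d_\theta$. Insert this in (3.1) and note that $\ln2>\frac23$. □

## 4 Coordination of the blocks

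We return to $m$ blocks. Suppose we know points $v_i^0\in Z_i$ with $z(v^0)\le\mathbf 1$. Define $C_i$ as in §2, and let $\mathcal C:=C_1\times\cdots\times C_m$.

Fix $H\ge2mn$ larger than a suitable absolute constant. Let $N$ be the power of two in $[H^8,2H^8)$, and set $L:=8\ln N$ and $\Lambda:=4\ln H$.

### 4.1 A random regularizer

Draw independent exponential variables $e_{ij}$ of mean one, conditioned on the event that all of them are at most $L$. This event has probability at least $\frac12$. Put

$$\xi_{ij}:=1-e_{ij}/L\in[0,1],\qquad \zeta_j(v):=\sum_i\xi_{ij}v_{ij},$$

$$R_j(v):=z_j(v)^2+(1+\zeta_j(v))^2+\sum_iv_{ij}^2,\qquad P(v):=\frac1n\sum_je^{R_j(v)-6}.$$

Observe that

$$v\ge0,\ z(v)\le\mathbf 1\quad\Longrightarrow\quad R(v)\le6\cdot\mathbf 1,\quad P(v)\le1. \tag{4.1}$$

For $a,w\in[0,H]^n$, the *master problem* is to minimize

$$G(v):=\langle a,z(v)\rangle+\langle w,R(v)\rangle+P(v)\quad\text{over }\mathcal C. \tag{4.2}$$

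Let $Q_j(h):=z_j(h)^2+\zeta_j(h)^2+\sum_ih_{ij}^2$ be the quadratic part of $R_j$. If $v$ solves (4.2) with error $\delta$, then evaluating $G$ at $\frac12(v+v')$ shows that

$$G(v')\ge G(v)+\tfrac12\langle w,Q(v'-v)\rangle-2\delta\qquad\forall v'\in\mathcal C. \tag{4.3}$$

At a point $v\in\mathcal C$, with $z=z(v)$ and $\zeta=\zeta(v)$, define $u_j:=2(w_j+e^{R_j(v)-6}/n)$ and the *block models*

$$q_i(y):=\sum_j\big[a_j+u_jz_j+u_j(1+\zeta_j)\xi_{ij}\big]y_j+\tfrac12|y|_U^2. \tag{4.4}$$

Linearizing the exponential and the first two squares in $R_j$ gives

$$G(v')\ge G(v)+\sum_i[q_i(v_i')-q_i(v_i)]\qquad\forall v'\in\mathcal C. \tag{4.5}$$

For given $\xi$, all $m$ models are determined by the $4n$ numbers $(a,u,z,\zeta)$. This is what will permit a union bound. The next method is a damped random block descent, similar to that of [ShZ13].

**Algorithm 4.1.** Set $v:=v^0$ and $\tau:=1/(52\Lambda)$. Perform the following steps $\bar k:=\lceil(m/\tau)\ln(8H^3)\rceil$ times, and return $v$.

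**Step 1** (*Model*). Choose $i$ uniformly at random. Form (4.4) with the entries of $(a,u,z,\zeta)$ rounded up to multiples of $1/N$.

**Step 2** (*Response*). Apply Algorithm 2.2 to this rounded model, starting from $v_i^0$, to get $\hat v$.

**Step 3** (*Averaging*). Replace $v_i$ by $v_i+\tau(\hat v-v_i)$.

### 4.2 The cost of a master problem

**Proposition 4.2.** *There is a function $\Xi\ge0$ of $\xi$, with $\mathbb E\,\Xi=O(nL)$, such that the following holds for every $\xi$ and all $a,w\in[0,H]^n$. Expectations in* (ii) *and* (iii) *refer to the choices in Step 1.*

(i) *Every iterate of Algorithm 4.1 satisfies $R(v)\le\Lambda\mathbf 1$.*

(ii) *The output satisfies $\mathbb E\,G(v)\le\min_{\mathcal C}G+1/H$.*

(iii) *The expected number of calls is $O((m+n)L^6+\Xi L^4)$.*

**Proof.** (i) By (4.1), $G(v^0)\le4H^2$. We show by induction that $G(v)\le5H^2$ throughout.

This bound gives $e^{R_j-6}\le5nH^2$, and so $R_j\le\Lambda$. It also gives $1/(75n)\le u_j\le11H^2$. Hence the rounded model meets the assumptions of §2, and it differs from $q_i$ by $O(nH^2/N)$ on $C_i$. By Prop. 2.4,

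$$q_i(\hat v)\le\min_{C_i}q_i+H^{-4}. \tag{4.6}$$

Let $h:=\hat v-v_i$, so that $|h_j|\le2$. Step 3 changes $R_j$ by

$$\Delta_j=2\tau h_j[z_j+(1+\zeta_j)\xi_{ij}+v_{ij}]+\tau^2h_j^2(2+\xi_{ij}^2),$$

and $|\Delta_j|\le7\sqrt\Lambda\,\tau|h_j|\le1$. Since $e^\Delta\le1+\Delta+\Delta^2$ for $|\Delta|\le1$, the change in $G$ is at most

$$q_i(v_i+\tau h)-q_i(v_i)+\tfrac12\tau^2(2+49\Lambda)|h|_U^2 .$$

Here $q_i(v_i+\tau h)-q_i(v_i)=\tau[q_i(\hat v)-q_i(v_i)]-\frac12\tau(1-\tau)|h|_U^2$, and $\tau(3+49\Lambda)\le1$. By (4.6), the change in $G$ is therefore at most

$$-\tau\big[q_i(v_i)-\min_{C_i}q_i\big]+\tau H^{-4}. \tag{4.7}$$

As $\bar k\tau H^{-4}\le1$, the induction goes through.

(ii) By (4.5), the brackets in (4.7) sum over $i$ to at least $G(v)-\min G$. Averaging over $i$ and iterating bounds the expected final error by $4H^2(1-\tau/m)^{\bar k}+mH^{-4}\le1/H$.

(iii) Let $\mathcal G$ be the set of all $\omega=(a,u,z,\zeta)$ with $u>0$ whose entries are multiples of $1/N$ in $[0,N]$. Then $\ln(|\mathcal G||\Theta|)=O(nL)$. Let $v_i^*(\omega)$ and $d_{i\theta}(\omega)$ be the minimizer and the smoothed dimension of (4.4), and set

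$$\Xi:=\max\Big\{0,\ \max_{\omega\in\mathcal G,\,\theta\in\Theta}\sum_i\big[\tfrac13d_{i\theta}(\omega)-L|v_i^*(\omega)|_1\big]\Big\}.$$

For fixed $\omega$ and $\theta$, Lem. 3.1 applies to each block with $g_j=u_j(1+\zeta_j)/L$. By independence, the exponential of the inner sum has mean at most $1$ before the conditioning of §4.1, and at most $2$ after it. Hence $\mathbb E\,\Xi\le\ln(1+2|\mathcal G||\Theta|)=O(nL)$.

Now fix $\xi$. For all $\omega\in\mathcal G$ and $\theta\in\Theta$,

$$\sum_id_{i\theta}(\omega)\le3\Xi+3L\sum_i|v_i^*(\omega)|_1. \tag{4.8}$$

The index in Step 1 is independent of the current $\omega$. Also $|\Theta|=O(L)$ and $\sum_i|v_i^0|_1\le n$. By Prop. 2.4 and (4.8), one iteration costs on average

$$O\big(L^2(m+n+\Xi)/m+L^3\,\mathbb E|v_i^*(\omega)|_1\big) \tag{4.9}$$

calls. Strong convexity and $u_j\ge1/(75n)$ give $|\hat v-v_i^*(\omega)|_1^2\le150n^2/N\le1$. So it remains to bound the sum of $\mathbb E|\hat v|_1$ over all iterations.

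Step 3 changes $|z(v)|_1$ by $\tau(|\hat v|_1-|v_i|_1)$. By (i), we always have $0\le|z(v)|_1\le n\sqrt\Lambda$, and thus $\mathbb E|v_i|_1\le n\sqrt\Lambda/m$. Telescoping bounds the required sum by $n\sqrt\Lambda\,(1/\tau+\bar k/m)=O(nL^3)$. Summing (4.9) over the $\bar k=O(mL^2)$ iterations gives (iii). □

**Remarks 4.3.** (i) The function $\Xi$ does not depend on $a$ or $w$. So we may keep one $\xi$ for $T$ master problems whose data are chosen adaptively, with $T$ fixed in advance. Their expected total cost is $O(T(m+n)L^6)$, and their errors $\delta_t$ satisfy $\mathbb E\sum_t\delta_t\le T/H$.

(ii) Every iterate $v_i$ dominates a known convex combination of $v_i^0$ and answers of block $i$. Since $\Phi$ is nondecreasing, any convex combination of such iterates yields a feasible point of (1.1) whose value is no larger.

## 5 Min-max resource sharing

In this section $\Phi(z)=\max_jz_j$. We weight the regularizer by the current resource prices. This is the area-convexity device of Sherman [She17], which Chen, Graur and Sidford [CGS25] combine with nonlinear block subproblems. Let $v^0$ be as in §4.

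**Algorithm 5.1.** Draw $\xi$, and set $\beta:=1/(72\Lambda)$, $x^0:=\mathbf 1/n$ and $X^0:=0$. For $t=1{:}T$, perform the following steps. Return $\frac1T\sum_{t=1}^Tv^t$.

**Step 1** (*Master problem*). Obtain $v^t$ from Algorithm 4.1 with $a:=X^{t-1}+x^{t-1}$ and $w:=x^{t-1}$. Set $z^t:=z(v^t)$ and $R^t:=R(v^t)$.

**Step 2** (*Prices*). Let $x^t$ be the probability vector with $x^t_j$ proportional to $\exp\big(\beta[\sum_{s=1}^tz^s_j-R^t_j]\big)$. Set $X^t:=X^{t-1}+x^t$.

**Lemma 5.2.** *Let $0<\epsilon\le1$. For suitable $H$ and $T$, Algorithm 5.1 yields a feasible point of expected value at most $\Phi_*+\epsilon$. Its expected number of calls is $O((m+n)\epsilon^{-1}\ln^8(2mn/\epsilon))$.*

**Proof.** Take $H:=(cmn/\epsilon)^2$ and $T:=\lceil(72\Lambda\ln n+2\Lambda+10)/\epsilon\rceil$. For a large absolute constant $c$ we have $T\le H$, so $a,w\in[0,H]^n$. Let $G_t$ be the $t$th master objective, and define

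$$S_t:=\beta^{-1}\ln\sum_j\exp\Big(\beta\Big[\sum_{s=1}^tz_j^s-R_j^t\Big]\Big),\qquad D_t:=\sum_jx_j^t\ln\frac{x_j^t}{x_j^{t-1}},$$

with the convention $R^0:=0$. Write $\Delta$ for the increment from $t-1$ to $t$. Since $\ln(x_j^t/x_j^{t-1})=\beta(z_j^t-\Delta R_j-\Delta S)$,

$$\Delta S=\langle x^t,z^t-\Delta R\rangle-D_t/\beta. \tag{5.1}$$

By Prop. 4.2(i), $z_j^t-\Delta R_j\in[-\Lambda,2\Lambda]$. Hence $|\ln(x^t_j/x_j^{t-1})|\le3\beta\Lambda=\frac1{24}$.

Consider the potential $\Upsilon_t:=S_t-\langle X^t,z^t\rangle-P(v^t)$. Let $t\ge2$ and $Q:=Q(v^t-v^{t-1})$. Inequality (4.3) for $G_{t-1}$ reads

$$\langle X^{t-2}+x^{t-2},\Delta z\rangle+\langle x^{t-2},\Delta R\rangle+\Delta P\ge\tfrac12\langle x^{t-2},Q\rangle-2\delta_{t-1}.$$

Together with (5.1), it gives

$$\Delta\Upsilon\le\langle x^{t-2}-x^{t-1},\Delta z\rangle+\langle x^{t-2}-x^t,\Delta R\rangle-\tfrac12\langle x^{t-2},Q\rangle-D_t/\beta+2\delta_{t-1}. \tag{5.2}$$

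Clearly $|\Delta z_j|\le\sqrt{Q_j}$. As $R_j$ is the squared norm of an affine map, also $|\Delta R_j|\le2\sqrt{\Lambda Q_j}$. Put $\chi_j:=|x_j^t-x_j^{t-1}|+|x_j^{t-1}-x_j^{t-2}|$. The first three terms on the right of (5.2) then sum to at most

$$\sum_j\Big(3\chi_j\sqrt{\Lambda Q_j}-\tfrac12x_j^{t-2}Q_j\Big)\le\frac{9\Lambda}2\sum_j\frac{\chi_j^2}{x_j^{t-2}}\le36\Lambda(D_t+D_{t-1}).$$

The last step uses $x^t,x^{t-1}\le2x^{t-2}$ and the Taylor bound

$$D_s\ge\sum_j\frac{(x_j^s-x_j^{s-1})^2}{2\max\{x_j^s,x_j^{s-1}\}}.$$

Since $36\Lambda=1/(2\beta)$, the quantity $\Upsilon_t+D_t/(2\beta)$ grows by at most $2\delta_{t-1}$ at step $t$. By (5.1), its value at $t=1$ is at most $S_0=72\Lambda\ln n$. Thus

$$\Upsilon_T\le72\Lambda\ln n+2\sum_t\delta_t. \tag{5.3}$$

An optimal point $v^*$ of (1.1) has $z(v^*)\le\Phi_*\mathbf 1\le\mathbf 1$. So it lies in $\mathcal C$, and $G_T(v^*)\le T\Phi_*+7$ by (4.1). Hence

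$$\langle X^T,z^T\rangle+P(v^T)\le G_T(v^T)+\langle x^T,z^T\rangle\le T\Phi_*+7+\delta_T+\Lambda .$$

Adding (5.3), we obtain

$$\max_j\sum_{t=1}^Tz_j^t\le S_T+\Lambda\le T\Phi_*+72\Lambda\ln n+2\Lambda+7+3\sum_t\delta_t .$$

Divide by $T$ and apply Rems. 4.3. □

**Theorem 5.3.** *Let $\Phi$ be given by* (1.3a)*, and let $0<\epsilon\le1$. A randomized coordinator finds a feasible point of* (1.1) *whose expected value is at most $(1+\epsilon)\Phi_*$. Its expected number of calls is*

$$O\Big(\frac{m+n}{\epsilon}\,\ln^9\frac{2mn}\epsilon\Big).$$

**Proof.** Call every block at the prices $\mathbf 1$. The answers minimize $|z|_1$, so their value $B$ is at most $n\Phi_*$.

Whenever the current value $B$ is zero, we stop. Otherwise, dividing all loads by $B$ makes Lem. 5.2 applicable. With accuracy $\frac14$ it yields a new value of conditional expectation at most $\Phi_*+B/4$. After $\lceil\log_4n\rceil$ such stages, $\mathbb EB\le3\Phi_*$. A final stage with accuracy $\epsilon/3$ completes the proof. □

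## 6 Polynomial costs

Now let $\Phi$ be given by (1.3b). Each $\phi_j''$ is nondecreasing, and

$$s^2\phi_j''(s)\le p^2\phi_j(s),\qquad\phi_j(cs)\le c^p\phi_j(s)\quad\text{for }c\ge1. \tag{6.1}$$

Suppose a feasible point with load $y^0$ and $\Phi(y^0)\le1$ is known. Rescale each resource so that $\phi_j(1)=1$. Then $y^0\le\mathbf 1$, and an optimal load satisfies $y^*\le\mathbf 1$.

### 6.1 Copies of the resources

The regularizer must match the unknown size of $y_j^*$. We therefore give resource $j$ the copies $(j,k)$, $k=0{:}K$, where $K:=\lceil\log_2n\rceil$. One unit of copy $k$ stands for $2^{-k}$ units of the resource. Block $Z_i$ is replaced by

$$\Big\{v_i\in\mathbb R_+^{n(K+1)}:\ \Big(\sum_k2^{-k}v_{ijk}\Big)_{j=1}^n\in Z_i\Big\}.$$

A call to this block at prices $x_{jk}$ is one call to $Z_i$ at the prices $\min_k2^kx_{jk}$. We apply §4 to the new blocks, with $n(K+1)$ resources, and write

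$$\ell_j(v):=\sum_k2^{-k}z_{jk}(v)$$

for the original loads.

Placing the known feasible point on the copies $k=0$ gives $v^0$. For the analysis, place the optimal use of resource $j$ on the copy $k(j):=\max\{k\le K:2^{-k}\ge y_j^*\}$. This gives $v^*\in\mathcal C$ with $\ell(v^*)=y^*$ and $z(v^*)\le\mathbf 1$. Since $2^{-k(j)}\le\max\{2y_j^*,1/n\}$ and $\phi_j(1/n)\le1/n$,

$$\sum_j\phi_j(2^{-k(j)})\le2^p+1. \tag{6.2}$$

### 6.2 The accelerated iteration

We use averaging with a predicted gradient, as in [Cut19], and let the weights follow the largest loads seen so far. Fix $\rho\in(0,\frac12]$. For the loads $y^t$ generated below, put $g^t:=\nabla\Phi(y^t)$, $Y^t:=\max_{s\le t}y^s$, $Y^{-1}:=0$ and

$$w^t_{jk}:=2(K+1)\,4^{-k}\,\phi_j''\big(\max\{2^{-k},Y_j^{t-1}\}\big),\qquad t\ge0 .$$

These weights are nondecreasing in $t$.

**Algorithm 6.1.** Draw $\xi$, and let $A_0$ be the constant function $1$ on $\mathbb R^n$. For $t=1{:}T$, perform the following steps. Return the convex combination of $v^0,\ldots,v^T$ that defines $y^T$.

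**Step 1** (*Master problem*). Obtain $v^t$ from Algorithm 4.1 with $w:=w^t$ and

$$a_{jk}:=\rho^{-2}2^{-k}\big[(1-\rho)\nabla A_{t-1}+\rho g^{t-1}\big]_j .$$

**Step 2** (*Averaging*). Set $y^t:=(1-\rho)y^{t-1}+\rho\,\ell(v^t)$ and

$$A_t(\cdot):=(1-\rho)A_{t-1}(\cdot)+\rho\big[\Phi(y^t)+\langle g^t,\cdot-y^t\rangle\big].$$

**Lemma 6.2.** *Let $0<\epsilon\le1$. For suitable $H$, $\rho$ and $T$, Algorithm 6.1 yields a feasible point of expected value at most $\Phi_*+\epsilon$. Its expected number of calls is $O_p((m+n)\epsilon^{-1/2}\ln^{10}(2mn/\epsilon))$.*

**Proof.** Take

$$H:=(c_2mn/\epsilon)^2,\qquad\rho^2:=\epsilon/(16c_1L^3),\qquad T:=\lceil\rho^{-1}\ln(2/\epsilon)\rceil .$$

Here $c_1\ge1$ is the constant in (6.5) below, which depends only on $p$, and $c_2$ is then chosen large in terms of $p$. By Prop. 4.2(i) and induction, $y^t\le2\sqrt\Lambda\,\mathbf 1$. So the entries of $a$ and $w$ are $O_p(L^{p+3}/\epsilon)$. For large $c_2$, they are at most $H$, and so are $2mn(K+1)$ and $12T/\epsilon$.

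Define $F_0:=1$ and, for $t\ge1$,

$$F_t(v):=A_t(\ell(v))+\rho^2\big[\langle w^t,R(v)-\mathbf 1\rangle+P(v)\big].$$

The bracket is nonnegative on $\mathcal C$ and nondecreasing in $t$. We claim that every $v\in\mathcal C$ with $z(v)\le\sqrt\Lambda\,\mathbf 1$ satisfies

$$\Phi(y^t)\le F_t(v)+\rho^2\sum_{s=1}^t\big(\tfrac12\Lambda|w^{s+1}-w^s|_1+2\delta_s\big). \tag{6.3}$$

This is clear for $t=0$. For $t\ge1$, let $D:=\Phi(y^{t-1})-\Phi(y^t)-\langle g^t,y^{t-1}-y^t\rangle$. Step 2 gives $\rho(\ell(v^t)-y^t)=(1-\rho)(y^t-y^{t-1})$, and hence

$$F_t(v^t)-\Phi(y^t)\ge(1-\rho)\big[F_{t-1}(v^t)-\Phi(y^{t-1})+D\big]. \tag{6.4}$$

Up to a constant, $F_t$ equals $\rho^2G_t+\rho\langle g^t-g^{t-1},\ell(\cdot)\rangle$, where $G_t$ is the $t$th master objective. With $h:=z(v)-z(v^t)$ and $\bar h:=\ell(v)-\ell(v^t)$, (4.3) gives

$$F_t(v)\ge F_t(v^t)+\tfrac12\rho^2\sum_{j,k}w_{jk}^th_{jk}^2+\rho\langle g^t-g^{t-1},\bar h\rangle-2\rho^2\delta_t .$$

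Between $y_j^{t-1}$ and $y_j^t$ we have $\phi_j''\le\kappa_j:=\phi_j''(Y_j^t)$. Therefore $D\ge\sum_j(g_j^t-g_j^{t-1})^2/(2\kappa_j)$, where terms with $\kappa_j=0$ have zero numerators and are omitted. The inequalities of Young and Cauchy–Schwarz now yield

$$\rho\,|\langle g^t-g^{t-1},\bar h\rangle|\le\tfrac12D+\rho^2\sum_j\kappa_j\bar h_j^2\le\tfrac12D+\tfrac12\rho^2\sum_{j,k}w_{jk}^{t+1}h_{jk}^2 .$$

Since $h_{jk}^2\le\Lambda$, it follows that

$$F_t(v)\ge F_t(v^t)-\tfrac12D-\rho^2\big(\tfrac12\Lambda|w^{t+1}-w^t|_1+2\delta_t\big).$$

Combine this with (6.4), $1-\rho\ge\frac12$, and (6.3) for $t-1$ at the point $v^t$. This proves the claim.

Next we bound the weights. They exceed $w^0_{jk}$ only where $2^{-k}<Y_j^T$. Summing a geometric series and using (6.1),

$$|w^{T+1}-w^0|_1\le3(K+1)p^2\,\Phi(Y^T).$$

Because loads are nonnegative, $y^s\ge\frac12y^t$ for $0\le s-t\le1/(2\rho)$. Split $0{:}T$ into $O(L)$ intervals of at most this length, and compare each $y^t$ with the last load of its interval. With $\bar\Phi:=\max_{t\le T}\Phi(y^t)$, (6.1) gives $\Phi(Y^T)=O_p(L\bar\Phi)$.

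Now apply (6.3) at $v^*$. We have $A_t(y^*)\le\Phi_*+(1-\rho)^t$ and $P(v^*)\le1$. Further, $R_{jk}(v^*)-1$ vanishes for $k\ne k(j)$ and is at most $5$ for $k=k(j)$. By (6.1) and (6.2), $\sum_jw^0_{jk(j)}=O_p(L)$. With $\bar\delta:=\sum_t\delta_t$, we conclude that

$$\Phi(y^t)\le\Phi_*+(1-\rho)^t+c_1\rho^2L^3(1+\bar\Phi)+2\bar\delta,\qquad t=0{:}T. \tag{6.5}$$

Taking the maximum over $t$ gives $1+\bar\Phi\le4+3\bar\delta$. Then $t=T$ gives $\Phi(y^T)\le\Phi_*+\frac34\epsilon+3\bar\delta$. Finally $\mathbb E\bar\delta\le\epsilon/12$, $T=O_p(L^3/\sqrt\epsilon)$, and there are $O(nL)$ copies. The conclusion follows from Rems. 4.3. □

**Theorem 6.3.** *Let $\Phi$ be given by* (1.3b)*, and let $0<\epsilon\le1$. Suppose numbers $B_0>0$ and $\kappa\ge4$ with $B_0\le\Phi_*\le\kappa B_0$ are known. A randomized coordinator finds a feasible point of* (1.1) *whose expected value is at most $(1+\epsilon)\Phi_*$. Its expected number of calls is*

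$$O_p\Big(\frac{m+n}{\sqrt\epsilon}\,\ln^{11}\frac{2mn}\epsilon+m\ln\ln\kappa\Big).$$

**Proof.** To test a value $B$, call every block at the prices $1/\phi_j^{-1}(B)$. Say that $B$ *passes* if the optimal values of these subproblems sum to at most $n$. Every $B\ge\Phi_*$ passes. If $B$ passes, the answers cost at most $n^{p+1}B$ by (6.1).

Bisection over the values $2^sB_0$, $s=0{:}\lceil\log_2\kappa\rceil$, finds a passing $B$ such that $B=B_0$ or $B/2$ fails. In both cases $B\le2\Phi_*$. So $O(m\ln\ln\kappa)$ calls give a feasible point of value at most $2n^{p+1}\Phi_*$.

Now argue as in the proof of Thm 5.3, dividing $\Phi$ by the current value and applying Lem. 6.2 in $O_p(\ln(2n))$ stages. □

## 7 Application to multicommodity network flows

Consider a directed graph with $n$ arcs and any number of positive origin–destination demands, each of which can be routed. Form one block for each origin, so that $m\le n$. Let $Z_i$ be the convex hull of the arc flows that send each demand of origin $i$ along a simple path. A call (1.2) is then one single-source shortest path computation with nonnegative lengths. The coordinator need not know the graph or the demands.

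**Corollary 7.1.** (i) *For arbitrary positive arc capacities, an expected $\tilde O(n/\epsilon)$ shortest path calls yield a routing whose expected maximum congestion is at most $1+\epsilon$ times the optimum.*

(ii) *For arc costs as in* (1.3b)*, with $\Phi_*>0$ known within a factor $\kappa\ge4$, an expected $\tilde O_p(n/\sqrt\epsilon+n\ln\ln\kappa)$ shortest path calls yield a routing of expected cost at most $(1+\epsilon)\Phi_*$.*

**Proof.** For (i), divide the flows by the capacities and use Thm 5.3. For (ii), use Thm 6.3. □

**Remarks 7.2.** (i) The corresponding count for concurrent flow in [Kar08] is $\tilde O(n/\epsilon^2)$. Part (ii) covers the linear costs of [KLL02, §7.5] and its power costs with exponents at least $2$. It does not cover Kleinrock's delays.

(ii) All errors above are nonnegative. By Markov's inequality, the best of $s$ independent runs with accuracy $\epsilon/2$ has relative error at most $\epsilon$ with probability at least $1-2^{-s}$.

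(iii) We claim no improvement in running time for explicitly given networks. The coordinator must find centers of log-concave measures and solve quadratic programs. The proof also uses exact answers to (1.2), whereas [MRV11] allows approximate ones.

(iv) The factor $m+n$ cannot be reduced for methods that combine answers: every block must be called, and near-optimal routing over $n$ identical parallel arcs needs a fixed fraction of the $n$ paths. We do not know whether the exponents $1$ and $\frac12$ of $1/\epsilon$ are optimal.
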